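# Sharp Khintchine-type inequalities for bounded weakly dependent random variables, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doukhan and Neumann [Stochastic Process. Appl. 117 (2007) 878–903] derived inequalities for sums from a bound on covariances of products. We ask at which times a sequence obeying this bound may be observed if Khintchine's inequality is to hold. For centered bounded variables and the decay rate $\exp(-br^{1/\mu})$, we determine the order of the worst-case Khintchine constant for every set of observation times and every $p\ge2$. It is given by a combinatorial capacity and is attained by nonstationary absolutely regular sequences. A criterion resembling Pisier's characterization of Sidon sets follows. For $n$ centered bounded variables which are geometrically weakly dependent in the sense of Doukhan and Louhichi, we also compare the expected supremum of any family of weighted sums with its Rademacher counterpart. The optimal factor is of order $\sqrt{\log\log n}$.

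*MSC:* 60E15; 60G50

*Keywords:* Capacity; Generic chaining; Khintchine inequality; Weak dependence

## 1. Introduction

For independent centered variables bounded by one, Khintchine's inequality bounds the $L^p$ norm of $\sum a_tX_t$ by $C\sqrt p$ times the Euclidean norm of the weights. This estimate is the input needed for chaining. It survives under uniform mixing with suitable rates; see Samson [13]. The weak dependence conditions of Doukhan and Louhichi [5] cover many processes that are not uniformly mixing, including noncausal ones. Doukhan and Neumann [6] obtained Bernstein and Rosenthal inequalities from one consequence of these conditions, a bound on covariances of products. In their Section 4.3 they name generic chaining as a desirable further application. For weighted sums, however, their bounds involve the largest weight and the number of terms.

Stronger results are known under causal assumptions. The Burkholder-type inequality of Dedecker and Doukhan [4] allows arbitrary weights, and gives a Khintchine constant of order $p$ under geometric strong mixing. Merlevède, Peligrad and Rio [10,11] obtained much finer bounds for unweighted sums by blocking along Cantor-like sets. For recent work on Khintchine's inequality without independence, see also Huang and Tao [8].

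The condition of [6] sees only two features of a product: the number of factors and the gap between them. This suggests a question that seems not to have been asked. If the sequence is observed on an arbitrary set of times, what is its Khintchine constant, and for which sets is it as good as in the independent case? Our main contribution is a complete answer, up to constant factors, for bounded variables. The answer depends on the largest subsets in which any $k$ points leave a gap of length $k^\mu$. The lower bound comes from a construction which produces, for each set of times, both an extremal process and such a subset.

A second result concerns suprema of weighted sums over arbitrary index sets. Under geometric absolute regularity, the blocking method of Yu [15] uses blocks of length $\log n$. We show that the exact loss relative to Rademacher variables is of order $\sqrt{\log\log n}$, and that geometric weak dependence suffices.

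The main results are stated in Section 2. Section 3 relates their assumption to weak dependence. Applications and examples follow in Sections 4 and 5, and Section 6 contains the proofs.

## 2. A Khintchine-type inequality for arbitrary observation times

Fix $\mu>0$, $b>0$ and $M\ge2$. The letters $c,C$, and the constants implicit in $\asymp$, are positive and depend only on these three numbers. We write $\|\cdot\|_p$ for the $L^p$ norm and $|a|_2$ for the Euclidean norm. Weight vectors have finite support, and intervals are intervals of integers.

Let $\mathcal X$ be the class of centered sequences $(X_t)_{t\in\mathbb Z}$ with $|X_t|\le1$ such that
$$|\mathrm{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le M^{u+v}\exp\big(-b(t_1-s_u)^{1/\mu}\big)\tag{1}$$
whenever $s_1\le\dots\le s_u<t_1\le\dots\le t_v$. Up to scaling and the values of the constants, this is the assumption of [6, Theorem 1] for bounded variables. Indeed, condition (2) there gives $\rho(r)\le L_1(L_2k^\mu/r)^k$ for all $k$, and one optimizes over $k$.

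Let $\mathcal B$ be the class of centered sequences with $|X_t|\le1$ whose coefficients of absolute regularity satisfy $\beta(r)\le\exp(-br^{1/\mu})$ for $r\ge1$. Then $\mathcal B\subset\mathcal X$.

**Definition 1.** For a finite nonempty $S\subset\mathbb Z$, let $\mathrm{gap}(S)$ be the largest distance between neighboring points of $S$, with $\mathrm{gap}(S)=1$ if $|S|=1$. A finite set $B$ is *separated* if
$$\mathrm{gap}(S)\ge|S|^\mu\quad\text{for all nonempty }S\subset B.$$
The *capacity* $\mathrm{cap}(F)$ of a finite set $F$ is the largest size of a separated subset. For $A\subset\mathbb Z$, put
$$N_A(p)=\sup\{|F|:\ F\subset A\text{ finite},\ \mathrm{cap}(F)\le p\}.$$

**Theorem 2.** *Let $A\subset\mathbb Z$ be nonempty and let $p\ge2$.*

(i) *For all $X\in\mathcal X$ and all weights $a$ supported in $A$,*
$$\Big\|\sum_t a_tX_t\Big\|_p\le C\sqrt{N_A(p)}\,|a|_2.$$

(ii) *There are $X\in\mathcal B$ and $a\ne0$ supported in $A$ such that*
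$$\Big\|\sum_t a_tX_t\Big\|_p\ge c\sqrt{N_A(p)}\,|a|_2.$$

The next lemma helps to evaluate these quantities. For $x\ge2$, set
$$\ell(x)=x\ \text{ if }\mu<1,\qquad \ell(x)=x\log x\ \text{ if }\mu=1,\qquad \ell(x)=x^\mu\ \text{ if }\mu>1.$$

**Lemma 3.** *Let $k\ge2$ be an integer.*

(i) *Any set of at least $C(k+\ell(k)/d)$ integers at mutual distances at least $d>0$ contains a separated set of size $k$.*

(ii) *A separated set of size $k$ has diameter at least $c\,\ell(k)$.*

(iii) *Let $\nu$ be a finitely supported measure on $\mathbb Z$ with $\nu(S)\le L\,\mathrm{gap}(S)^{1/\mu}$ for all nonempty $S\subset\mathrm{supp}\,\nu$. Then $\nu(\mathbb Z)\le2L\,\mathrm{cap}(\mathrm{supp}\,\nu)$.*

**Remark 4.** (i) By Lemma 3, $N_{\mathbb Z}(p)\asymp\ell(p)$. In particular, $N_A(p)$ is always finite. For unrestricted weights, the Khintchine constant has order $\sqrt p$, $\sqrt{p\log p}$ or $p^{\mu/2}$ according as $\mu<1$, $\mu=1$ or $\mu>1$.

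(ii) The best earlier bound for general weights that we know of follows from [4]. It has order $p^{(1+\mu)/2}$ and requires a causal condition such as strong mixing or $\theta$-dependence.

The lower bound rests on the following probabilistic description of the capacity.

**Theorem 5.** *Let $A\subset\mathbb Z$ be finite and nonempty. Every $X\in\mathcal X$ satisfies*
$$\mathbb P(X_t\ge1/2\text{ for all }t\in A)\le e^{-c\,\mathrm{cap}(A)}.$$
*Conversely, there is an $X\in\mathcal B$, vanishing outside $A$, for which this probability is at least $e^{-C\,\mathrm{cap}(A)}$.*

**Remark 6.** (i) Neither [6, Theorem 1] nor our upper bounds assume stationarity. The extremal sequences are not stationary, and we make no optimality claim for the stationary subclass.

(ii) A sum of independent sequences from $\mathcal B$ that are supported in disjoint intervals again belongs to $\mathcal B$. Indeed, at most one of the intervals meets both a given past and a given future.

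## 3. Weak dependence

For the application to suprema we also use the original notion of [5], in the following form.

**Definition 7.** The class $\mathcal W$ consists of the centered sequences with $|X_t|\le1$ such that
$$|\mathrm{cov}(g_1(X_{s_1},\dots,X_{s_u}),g_2(X_{t_1},\dots,X_{t_v}))|\le Muv\exp\big(-b(t_1-s_u)^{1/\mu}\big)\tag{2}$$
for indices as in (1) and all $g_1,g_2$ that are bounded by one and $1$-Lipschitz for the $\ell^1$ distance.

With a suitable $M$, this covers $\theta$-, $\eta$-, $\kappa$- and $\lambda$-dependence, as well as strong mixing, when the coefficients are $O(\exp(-br^{1/\mu}))$. Products are $1$-Lipschitz on the unit cube and $Muv\le M^{u+v}$. Hence $\mathcal B\subset\mathcal W\subset\mathcal X$.

The Lipschitz restriction can be removed by passing to random signs.

**Proposition 8.** *For $X\in\mathcal W$ there are, on an extended probability space, variables $\sigma_t\in\{-1,1\}$ with $\mathbb E(\sigma_t\mid X)=X_t$ such that $\sigma$ satisfies (2) for all functions $g_1,g_2$ bounded by one.*

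## 4. Applications

### 4.1. Subgaussian sets of observation times

We call a centered family $(Y_t)_{t\in A}$ *$\kappa$-subgaussian* if $\|\sum a_tY_t\|_p\le\kappa\sqrt p\,|a|_2$ for all $a$ and all $p\ge2$. Up to a universal factor in $\kappa$, this is equivalent to $\mathbb E\exp(\sum a_tY_t)\le\exp(\kappa^2|a|_2^2)$ for all $a$. Put
$$\Delta(A)=\sup\{|F|/\mathrm{cap}(F):\ F\subset A\text{ finite and nonempty}\}.$$

**Corollary 9.** *The least $\kappa$ such that $(X_t)_{t\in A}$ is $\kappa$-subgaussian for all $X\in\mathcal X$ has order $\sqrt{\Delta(A)}$. The same holds for $\mathcal B$. If $\Delta(A)=\infty$, there is a single $X\in\mathcal B$ that is not subgaussian on $A$.*

**Proof.** We have $N_A(p)\le p\Delta(A)$, and $N_A(2\,\mathrm{cap}(F))\ge|F|$ for $F\subset A$. Theorem 2 gives the first two claims. The function $\Delta$ is subadditive and finite on finite sets. So if $\Delta(A)=\infty$, there are sets $F_i\subset A$ in disjoint intervals with $|F_i|/\mathrm{cap}(F_i)\to\infty$. Now use Theorem 5 and Remark 6(ii). □

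Thus Khintchine's inequality holds on $A$ in its classical form, for the whole class, exactly when every finite subset of $A$ contains a separated subset of proportional size. Pisier's theorem [12] on Sidon sets has the same form, with quasi-independent sets in place of separated ones.

### 4.2. Suprema of weighted sums

Let $\varepsilon_t$ be independent Rademacher variables. For bounded $T\subset\mathbb R^n$, write
$$R_Y(T)=\mathbb E\sup_{a\in T}\Big|\sum_{t=1}^na_tY_t\Big|.$$
We use two known theorems, in which $L$ is a universal constant. By Bednorz and Latała [1], $T\cup(-T)\subset T_1+T_2$, where the $\ell^1$ radius of $T_1$ and the Gaussian width of $T_2$ are at most $LR_\varepsilon(T)$. By Talagrand's comparison theorem [14], if $Y$ is $\kappa$-subgaussian, then $\mathbb E\sup_{a\in T_2}\sum a_tY_t$ is at most $L\kappa$ times that width. Consequently,
$$R_Y(T)\le C(1+\kappa)R_\varepsilon(T)\quad\text{if $Y$ is $\kappa$-subgaussian and }|Y_t|\le1.\tag{3}$$
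Dagan et al. [3] used Talagrand's theorem in a similar way under Dobrushin-type conditions.

By Corollary 9, $R_X(T)\le C\sqrt{\Delta(A)}\,R_\varepsilon(T)$ whenever $X\in\mathcal X$ and the vectors in $T$ are supported in $A$. For $A=\{1,\dots,n\}$ this factor has order $\sqrt{\log n}$ if $\mu=1$ and is a power of $n$ if $\mu>1$. Condition (2) gives much more.

**Theorem 10.** *For $n\ge8$, let $K_n$ be the least constant such that $R_X(T)\le K_nR_\varepsilon(T)$ for all $X\in\mathcal W$ and all bounded $T\subset\mathbb R^n$. Then*
$$K_n\asymp\begin{cases}1,&\mu<1,\\ \sqrt{\log\log n},&\mu=1,\\ (\log n)^{(\mu-1)/2},&\mu>1.\end{cases}$$
*The same holds with $\mathcal B$ in place of $\mathcal W$.*

**Remark 11.** Equivalently, $\mathbb E\|\sum_{t=1}^nX_tv_t\|\le K_n\mathbb E\|\sum_{t=1}^n\varepsilon_tv_t\|$ for vectors $v_t$ in any Banach space. Any bound for Rademacher averages therefore transfers to weakly dependent noise at the cost of $K_n$.

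## 5. Examples

- *Regular observation times.* Let $A=\{t_1<t_2<\cdots\}\subset\mathbb N$ have nondecreasing differences. Then
$$\Delta(A)<\infty\quad\text{if and only if}\quad\liminf_{k\to\infty}t_k/\ell(k)>0.$$
Necessity follows from Lemma 3(ii), applied to a largest separated subset of $\{t_1,\dots,t_k\}$. Conversely, suppose the lower limit is positive. Among any $m$ points of $A$, with $m$ large, the last $\lfloor m/2\rfloor$ have mutual distances at least a fixed multiple of $\ell(m)/m$. Since $\ell(x)/x$ is nondecreasing, Lemma 3(i) gives a separated subset of proportional size. For $\mu=2$, for instance, the squares form a subgaussian set.

- *Density alone does not decide.* Let $\mu=2$ and $d_s=s!\,(s-1)!$. Define
$$A_1=\{0\},\qquad A_s=A_{s-1}+d_s\{0,\dots,s-1\},\qquad A=\bigcup_sA_s.$$
Then $|A_s|=s!$, and $A_s$ has diameter less than $(s!)^2=sd_s$. An interval $I$ with $((s-1)!)^2\le|I|<(s!)^2$ meets at most $2+|I|/d_s$ copies of $A_{s-1}$. Hence $|A\cap I|\le3\sqrt{|I|}$ for every interval, as for the squares.

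  Nevertheless $\Delta(A)=\infty$. The ratios $x_s=\mathrm{cap}(A_s)/s!$ are nonincreasing. A largest separated subset of $A_s$ has gap at least $x_s^2sd_s$, so it misses at least $x_s^2s-2$ of the $s$ copies of $A_{s-1}$. Therefore $x_s\le x_{s-1}(1-x_s^2+2/s)$, which forces $x_s\to0$.

## 6. Proofs

### 6.1. Proofs of the main theorems

Several ingredients have a history. Recursive decoupling across gaps comes from [10,11], and the use of the largest gap from [5,6]. Averaging over subsets goes back to Hoeffding [7]; see also Janson [9]. Extracting proportional subsets from level sets of the weights is a device from the theory of Sidon sets [2,12]. The perturbations in the lower bound are of the classical kind that makes $n$ variables $(n-1)$-wise independent.

Until the end of the proof of Theorem 2(i), $p\ge2$ is an integer. Put
$$\Phi(r)=r^{1/\mu}\ \text{ for }r\le p^\mu,\qquad\Phi(r)=p\,(r/p^\mu)^2\ \text{ for }r>p^\mu.$$

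**Lemma 12.** *There is a $\gamma=\gamma(\mu,b,M)\in(0,1]$ with the following property. Let $X\in\mathcal X$ and $|w|_2^2\le p$. Suppose that every nonempty $S\subset\mathrm{supp}\,w$ satisfies*
$$|S|\le68r^2\quad\text{and}\quad\sum_{t\in S}|w_t|\le\gamma\,\Phi(r),\qquad\text{where }r=\mathrm{gap}(S).$$
*Then $\|\sum w_tX_t\|_{2p}\le Cp$.*

**Proof.** We work with polynomials modulo $z^{2p+1}$. The sum $\|\cdot\|$ of the absolute values of the coefficients is a submultiplicative norm. Let
$$Z_S=\sum_{q=0}^{2p}\frac{z^q}{q!}\,\mathbb E\Big(\sum_{t\in S}w_tX_t\Big)^q.$$
Then $\|Z_S\|\ge1$. Since $|w_t|\le1$ and $\mathbb EX_t=0$, we have $\|Z_{\{t\}}\|\le1+w_t^2$.

If $|S|\ge2$, split $S$ into $S'$ and $S''$ at a largest gap, of length $r$. Put $m=\sum_{t\in S}|w_t|$. Expanding the powers and using (1), we get
$$\|Z_S-Z_{S'}Z_{S''}\|\le e^{-br^{1/\mu}}\sum_{q=2}^{2p}\frac{(Mm)^q}{q!}\le M^2m^2e^{-br^{1/\mu}}\sum_{q=0}^{2p}\frac{(Mm)^q}{q!}.$$
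For every $y\ge1$, the last sum is at most $y^{2p}e^{Mm/y}$. We claim that it is at most $\exp(br^{1/\mu}/2)$ if $\gamma$ is small. For $r\le p^\mu$, take $y=1$. For $r=xp^\mu$ with $x>1$, take $y=\max(1,\sqrt\gamma\,x^2)$. The logarithm of the bound is then at most
$$p\big(2\log^+(\sqrt\gamma\,x^2)+M\sqrt\gamma\big).$$
For small $\gamma$ this is at most $pbx^{1/\mu}/2$, uniformly in $x>1$, which proves the claim.

By the Cauchy–Schwarz inequality, $m^2\le68r^2\sum_{t\in S}w_t^2$. Hence
$$\log\|Z_S\|\le\log\|Z_{S'}\|+\log\|Z_{S''}\|+Cr^2e^{-br^{1/\mu}/2}\sum_{t\in S}w_t^2.$$
Iterate this from $\mathrm{supp}\,w$ down to singletons. The sets containing a given point form a strictly decreasing chain, so at most $68r^2$ of them have gap $r$. Thus
$$\log\|Z_{\mathrm{supp}\,w}\|\le|w|_2^2\Big(1+C\sum_{r\ge1}r^4e^{-br^{1/\mu}/2}\Big)\le Cp.$$
The coefficient of $z^{2p}$ gives $\mathbb E(\sum w_tX_t)^{2p}\le(2p)!\,e^{Cp}$. □

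Call a finite set $B$ *locally separated* if it is a union of separated sets of size $p$, its *pieces*, which lie in disjoint intervals. Each piece has gap at least $p^\mu$. Therefore, for every interval $I$ meeting $B$,
$$|B\cap I|\le p\,(2+|I|/p^\mu).\tag{4}$$
Moreover,
$$|B\cap I|\le2\,\mathrm{gap}(B\cap I)^{1/\mu}\quad\text{if }\mathrm{gap}(B\cap I)<p^\mu,\tag{5}$$
because $I$ then contains no whole piece and so meets at most two.

**Lemma 13.** *Let $X\in\mathcal X$ and let $B_0,B_1,\dots$ be finitely many locally separated sets. Suppose that $w$ is supported in their union, that $|w_t|\le2^{-j/2}$ on $B_j$, and that $|w|_2^2\le p$. Then $\|\sum w_tX_t\|_{2p}\le Cp$.*

**Proof.** We delete random intervals, independently of $X$, in two ways.

(a) For $R\in\{1,\lceil p^\mu\rceil\}$ and each $i\ge0$, cut $\mathbb Z$ into intervals of $2^iR$ points. Delete every $2^{i+4}$-th interval, with a uniformly chosen offset.

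(b) Put $n_j=8(j+1)^2$. For each pair of neighbors $s<s'$ in $B_j$, cut $(s,s']$ into $n_j$ possibly empty intervals of at least $\lfloor(s'-s)/n_j\rfloor$ points. Delete one of them, chosen uniformly.

Let $K$ be the surviving part of $\mathrm{supp}\,w$. For $t\in\mathrm{supp}\,w$,
$$\pi_t:=\mathbb P(t\in K)\ge1-2\sum_{i\ge0}2^{-i-4}-\sum_{j\ge0}n_j^{-1}\ge\tfrac12.$$

Let $S\subset K$ have gap $r$, and let $I$ be the smallest interval containing $S$. Then $I$ contains no deleted interval of $r$ or more points. Using (a) with the least $i$ such that $2^iR\ge r$, we find
$$|I|\le(2^{i+4}+1)2^iR\le68R\max(1,r/R)^2.$$
For $R=1$ this gives $|S|\le68r^2$. For $R=\lceil p^\mu\rceil$, together with (4), it gives
$$|B_j\cap I|\le Cp\max(1,r/p^\mu)^2.\tag{6}$$
By (b), $\mathrm{gap}(B_j\cap I)\le n_jr$ whenever $B_j$ meets $I$. We use (5) if $n_jr<p^\mu$, and (6) otherwise. In both cases $|B_j\cap I|\le Cn_j^{1/\mu}\Phi(r)$. Consequently,
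$$\sum_{t\in S}|w_t|\le C\Phi(r)\sum_{j\ge0}2^{-j/2}n_j^{1/\mu}\le C\Phi(r).$$

For every realization of $K$, Lemma 12 thus applies to a fixed small multiple of the weights $w_t\mathbf 1_K(t)/\pi_t$. Their mean is $w$, and Minkowski's inequality completes the proof. □

**Proof of Theorem 2(i).** Since $N_A(x)=N_A(\lfloor x\rfloor)$ and $x\le2\lfloor x\rfloor$, it suffices to bound the $L^{2p}$ norm by $C\sqrt{N_A(p)}$ for integers $p\ge2$ and $|a|_2=1$. If $|A|\le p$, this is the Cauchy–Schwarz inequality. Otherwise $N_A(p)\ge p$. Put $D=\lceil N_A(p)/p\rceil$ and $N=Dp\le2N_A(p)$.

Any subset of $A$ with more than $N$ points contains a separated set of size $p$. So from a subset with at most $2N$ points we can remove at most $D$ such sets and leave at most $N$ points.

Now take a subset with at most $2^jN$ points, $j\ge1$. Cut it into at most $2^{j-1}$ consecutive groups of at most $2N$ points, and treat each group as above. Collecting the $i$-th removed set of every group, we obtain $D$ locally separated sets of size at most $2^{j-1}p$. At most $2^{j-1}N$ points remain. Repeating this step partitions the subset into a remainder of at most $N$ points and, for each $l=1,\dots,j$, a family of $D$ locally separated sets of size at most $2^{j-l}p$.

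Let $a_1^*\ge a_2^*\ge\cdots$ be the ordered values of $|a_t|$, continued by zeros. For $j\ge0$, let $A_j$ consist of the points of $\mathrm{supp}\,a$ with ranks in $(2^jN,2^{j+1}N]$, and put $\alpha_j=a^*_{2^jN}$. Then $|a_t|\le\alpha_j$ on $A_j$ and, by monotonicity,
$$\sum_{j\ge0}2^jN\alpha_j^2\le2.\tag{7}$$
Partition each $A_j$ as above, and denote the locally separated sets by $B_{j,l,i}$, where $l\le j$ and $i\le D$. The $N$ largest weights and the remainders contribute at most $\sqrt N+\sum_jN\alpha_j\le6\sqrt N$.

Fix $l$ and $i$. Let $w$ equal $(2^{l-1}N)^{1/2}a$ on $\bigcup_{j\ge l}B_{j,l,i}$ and zero elsewhere. By (7), $|w_t|\le2^{-(j-l)/2}$ on $B_{j,l,i}$, and
$$|w|_2^2\le2^{l-1}N\sum_j2^{j-l}p\,\alpha_j^2\le p.$$
By Lemma 13, this part of the sum has $L^{2p}$ norm at most $Cp(2^lN)^{-1/2}$. Summing over $l\ge1$ and $i\le D$ gives $CDp/\sqrt N=C\sqrt N$. □

**Proof of Theorem 5.** If $B$ is separated, then $N_B(p)\le p$. By Theorem 2(i),
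$$(X_t)_{t\in B}\text{ is $C$-subgaussian for every separated $B$ and every }X\in\mathcal X.\tag{8}$$
The upper bound follows by applying this to $\sum_{t\in B}X_t$, with $B$ a largest separated subset of $A$.

For the lower bound, put
$$k_j=5^jk_0,\qquad g_j=\Big\lfloor\tfrac14\big(k_j/(2b)\big)^\mu\Big\rfloor\qquad(j\ge1).$$
Here $k_0=k_0(\mu,b)$ is so large that $g_1\ge1$ and the numerical inequalities below hold for all $j$. Let $I$ be the smallest interval containing $A$.

*Step 1. A tree of intervals.* We build successively coarser partitions of $I$ into intervals and regard them as the levels of a tree. "Descendant" always means strict descendant. Each node $J$ has a cost $\chi(J)\ge0$. Level $0$ consists of the points of $I$, with cost $1$ on $A$ and $0$ elsewhere. For any other node, $\Sigma(J)$ is the total cost of its children, and
$$\chi(J)=\Sigma(J)-s(J)$$
with a saving $s(J)\ge0$ defined below. Leaves have saving zero. Stage $j$ starts from level $2j-2$, where all costs are at most $k_j$, and creates two levels.

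For level $2j-1$, cut $\mathbb Z$ into cells of $2g_j$ points. Merge all nodes contained in the same cell. Every other node becomes the only child of a copy of itself. Set $\chi(J)=\min(\Sigma(J),k_j)$. On this level, $s(J)>0$ implies $|J|\le2g_j$.

For level $2j$, merge nodes from left to right, closing a group as soon as its total cost reaches $4k_j$. Such a group is called *complete* and satisfies $4k_j\le\Sigma(J)\le5k_j$. The last group may be incomplete, in which case its saving is zero. All costs on this level are at most $k_{j+1}$, as required.

An interval of at most $2g_j$ points contains at most three nodes of level $2j-1$. Hence a complete group $J$ has more than $2g_j$ points. Cut it into $n\ge2$ intervals, called *blocks*, with between $g_j$ and $2g_j$ points each. For a set $U$ of blocks, let $\Sigma(J,U)$ be the total cost of the maximal descendants of $J$ that meet no block in $U$. Define
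$$d(J)=\min_W\big(\Sigma(J)-\Sigma(J,\{W\})\big),\qquad s(J)=\big(d(J)-\sqrt{k_j}\big)^+,$$
and let $W(J)$ be a minimizing block.

The cost of a node is its number of points of $A$, minus its own saving and those of its descendants. Therefore $\Sigma(J)-\Sigma(J,U)$ equals $\sum_{W\in U}|A\cap W|$ minus the savings of the descendants of $J$ that meet a block in $U$. As savings are nonnegative, this expression is superadditive in $U$. Thus
$$\Sigma(J,U)\le\Sigma(J)-|U|\,d(J).\tag{9}$$
Taking all blocks gives $n\,d(J)\le\Sigma(J)$. It follows that
$$\Sigma(J)-d(J)\ge2k_j,\qquad\chi(J)\ge2k_j,\qquad n\le5\sqrt{k_j}\ \text{ if }s(J)>0.\tag{10}$$

We stop after the first stage with $4k_j>|A|$. The last level then consists of one node, the root $I$. Note that
$$\Sigma(J)\le Ck_j\quad\text{for every node created at stage }j.\tag{11}$$
On even levels this holds by construction, and on level $1$ we have $\Sigma(J)\le2g_1$. For $j\ge2$, a cell contains at most $1+g_j/g_{j-1}\le C$ nodes of level $2j-2$, each of cost at most $k_j$.

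*Step 2. The root has cost at most $C\,\mathrm{cap}(A)$.* We define measures $\nu_J$ on $A\cap J$ of mass $\chi(J)$. For leaves there is only one choice. The *successors* of a complete group $J$ are its maximal descendants disjoint from $W(J)$. The successors of any other node are its children. Let $\nu_J$ be the sum of the measures of the successors, rescaled to mass $\chi(J)$.

For a complete group, the scaling factor is $\chi(J)/(\Sigma(J)-d(J))\le1+k_j^{-1/2}$, by (10). For other nodes it can be taken to be at most one. So any product of factors along a branch is at most $2$.

Put $\nu=\nu_I$. Call a node *used* if it can be reached from the root through successors; the root itself is used. On a used node, $\nu\le2\nu_J$. In particular, $\nu(W(J))=0$ for a used complete group. If $J$ is not used, its lowest used ancestor $J^*$ is a complete group and $J$ meets $W(J^*)$. This proves:

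(A) Every complete group of stage $j$ meets a $\nu$-null interval of at least $g_j$ points.

We also claim:

(B) Every node $J$ of level $2j$ satisfies $\nu(J)\le Ck_j$.

This is clear for used nodes. Otherwise, $\nu(J)$ is at most twice the total cost of those successors of $J^*$ that descend from $J$. Each of these has a parent, on a level at most $2j$, which meets both $W(J^*)$ and its complement. There are at most two such parents on each level. By (11), $\nu(J)\le C\sum_{i\le j}k_i\le Ck_j$.

Now let $S\subset\mathrm{supp}\,\nu$ have gap $r$. Take the least $j$ with $g_j\ge r$, so that $k_j\le Cr^{1/\mu}$. If the construction stopped before stage $j$, then $\nu(S)\le|A|\le4k_j$.

Otherwise $S$ meets at most two nodes of level $2j$. For if it met three, a complete group would lie strictly between $\min S$ and $\max S$. The null interval from (A) would then also lie between these points, giving $\mathrm{gap}(S)>g_j$. So (B) applies.

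In either case $\nu(S)\le Cr^{1/\mu}$, and Lemma 3(iii) yields
$$\chi(I)=\nu(\mathbb Z)\le C\,\mathrm{cap}(A).\tag{12}$$

*Step 3. The probability measure.* For $F\subset I$, let $\delta_F$ be the point mass at the restriction of $\mathbf 1_A$ to $F$. We construct probability measures $P_J$ on $\{0,1\}^J$. A leaf carries the Bernoulli law with parameter $e^{-1}$ if it lies in $A$, and with parameter $0$ otherwise. For other nodes, let $Q_J$ be the product of the measures of the children. We shall maintain
$$P_J\ge e^{-\chi(J)}\delta_J\quad\text{and, except for leaves,}\quad P_J\ge\tfrac12Q_J.\tag{13}$$

If $s(J)=0$, take $P_J=Q_J$. If $s(J)>0$ on level $2j-1$, take
$$P_J=(1-e^{-k_j})Q_J+e^{-k_j}\delta_J.$$
In both cases (13) holds.

Suppose that $s(J)>0$ on level $2j$. For a block $W$, let $\tau_W$ be the product of the $P_{J'}$ over the maximal descendants $J'$ contained in $W$. Set
$$P_J=Q_J+e^{-\chi(J)}\bigotimes_W(\delta_W-\tau_W).\tag{14}$$
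This signed measure has total mass one. The tensor product expands as $\delta_J+\sum_{U\ne\emptyset}(-1)^{|U|}\lambda_U$, where $\lambda_U$ has the factor $\tau_W$ for $W\in U$ and $\delta_W$ for $W\notin U$.

Fix $U$ with $|U|=u\ge1$. Call a descendant *cut* if, for some $W\in U$, it meets both $W$ and its complement. There are at most $2u$ cut nodes on each level, and so at most $4ju$ in all. Working downwards, apply $P_{J'}\ge\frac12Q_{J'}$ to every cut node. What remains are the factors of the $\tau_W$ with $W\in U$, and the measures of the maximal descendants meeting no block in $U$. Applying the first inequality of (13) to the latter gives
$$Q_J\ge16^{-ju}e^{-\Sigma(J,U)}\lambda_U.$$
Here $d(J)>\sqrt{k_j}$ and $\chi(J)=\Sigma(J)-d(J)+\sqrt{k_j}$. So (9) implies $\Sigma(J,U)-\chi(J)\le-u\sqrt{k_j}$. Using (10), we obtain
$$e^{-\chi(J)}\sum_{U\ne\emptyset}\lambda_U\le\sum_{u\ge1}\Big(5\sqrt{k_j}\,16^je^{-\sqrt{k_j}}\Big)^u\,Q_J\le\tfrac12Q_J.$$
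Hence $P_J\ge\frac12Q_J+e^{-\chi(J)}\delta_J$. This proves positivity and (13).

By (10), the perturbation in (14) has total variation norm at most $2^{5\sqrt{k_j}}e^{-2k_j}$. Thus every node of stage $j$ satisfies
$$\|P_J-Q_J\|_{\mathrm{TV}}\le2e^{-k_j}.\tag{15}$$

*Step 4. Absolute regularity.* Let $\omega$ have law $P_I$, extended by zero. Fix $t$ and $r\ge1$. The nodes containing both $t$ and $t+r$ form a chain. Let $P^\circ$ be the product of the $P_J$ over the maximal nodes outside this chain. Under $P^\circ$, the coordinates up to $t$ are independent of those from $t+r$ on. By telescoping, $P_I-P^\circ$ is a sum over the chain of the terms $P_J-Q_J$, each tensored with a probability measure.

Consider a nonzero term of stage $j$ with $r>4g_j$. It cannot come from the odd level, since there $|J|\le2g_j$. On the even level, the open interval $(t,t+r)$ contains a whole block. By (14), the term vanishes when the coordinates in this interval are integrated out.

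Let $j_0$ be the least $j$ with $4g_j\ge r$. By (15), the remaining terms have total norm at most $4\sum_{j\ge j_0}e^{-k_j}\le8e^{-k_{j_0}}$. A joint law within norm $x$ of a product measure has absolute regularity coefficient at most $3x/2$. Therefore
$$\beta(r)\le12e^{-k_{j_0}}\le e^{-k_{j_0}/2}\le\exp(-br^{1/\mu}).$$

The perturbations (14) do not change one-dimensional marginals, because $n\ge2$. Hence $\mathbb E\omega_t\le e^{-1}+\sum_je^{-k_j}\le1/2$. The sequence $X_t=\omega_t-\mathbb E\omega_t$ belongs to $\mathcal B$ and vanishes outside $A$. On the event $\omega=\mathbf 1_A$ we have $X_t\ge1/2$ for all $t\in A$. By (12) and (13), this event has probability at least $e^{-C\,\mathrm{cap}(A)}$. □

**Proof of Theorem 2(ii).** Choose $F\subset A$ with $\mathrm{cap}(F)\le p$ and $|F|=N_A(p)$. Take $a=\mathbf 1_F$ and the sequence that Theorem 5 provides for $F$. Then
$$\Big\|\sum_ta_tX_t\Big\|_p\ge\tfrac12|F|\,e^{-C}=c\sqrt{N_A(p)}\,|a|_2.\qquad\square$$

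**Proof of Theorem 10.** The claim is that $K_n^2\asymp\ell(\log n)/\log n$.

*Upper bound.* Let $\sigma$ be as in Proposition 8. Then $\sigma\in\mathcal X$, and $R_X(T)\le R_\sigma(T)$ by Jensen's inequality. Put $k=\lceil\log n\rceil$. By Lemma 3(i), there is a separated set $B\subset[1,m]$ of size $k$ with $m\le C\ell(k)$. Necessarily $m\ge k^\mu$.

For a large integer constant $Q$, set $H=(Q+1)m$ and
$$B_h=(B+h+H\mathbb Z)\cap[1,n],\qquad h=1,\dots,H.$$
Each point of $[1,n]$ lies in exactly $k$ of these sets. Each $B_h$ consists of separated pieces with at most $k$ points, at mutual distances at least $Qk^\mu$.

On one piece, $\sigma$ takes at most $2^k$ values. For each value, apply Proposition 8 to its indicator and an arbitrary bounded function of the earlier pieces. This shows that the joint law of the piece and the earlier ones is within $2^kMn^2\exp(-bQ^{1/\mu}k)$ of the product of their laws, in total variation. For $Q$ large, the sum of these errors over all pieces and all $h$ is at most $1/n$.

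By maximal coupling, there are vectors $\sigma^{(h)}$, supported in $B_h$, with two properties. The pieces of $\sigma^{(h)}$ are independent and have the same individual laws as those of $\sigma$. With probability at least $1-1/n$, we have $\sigma^{(h)}=\sigma$ on $B_h$ for all $h$.

By (8) and independence, each $\sigma^{(h)}$ is $C$-subgaussian. Let $Y=k^{-1}\sum_h\sigma^{(h)}$. Then $|Y_t|\le1$, and $Y=\sigma$ on $[1,n]$ with probability at least $1-1/n$. Moreover,
$$\Big\|\sum_ta_tY_t\Big\|_p\le\frac{C\sqrt p}{k}\sum_{h=1}^H|a\mathbf 1_{B_h}|_2\le C\sqrt{pH/k}\;|a|_2.$$
Since $n^{-1}\sum_t|a_t|\le\max_t|a_t|\le\mathbb E|\sum_ta_t\varepsilon_t|$, inequality (3) gives
$$R_\sigma(T)\le R_Y(T)+R_\varepsilon(T)\le C\sqrt{\ell(k)/k}\;R_\varepsilon(T).$$

*Lower bound.* Independent signs show that $K_n\ge1$, so we may assume that $n$ is large. By Lemma 3(ii) and Theorem 5, there are $m\asymp\ell(\log n)$ and a sequence in $\mathcal B$, supported in $[1,m]$, which is at least $1/2$ throughout this interval with probability at least $n^{-1/2}$. Place independent copies on $\lfloor n/m\rfloor$ disjoint subintervals of $[1,n]$. By Remark 6(ii), the resulting $X$ lies in $\mathcal B$.

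Let $T$ consist of the indicators of these intervals. With probability at least $1/2$, some copy is at least $1/2$ throughout its interval. Hence $R_X(T)\ge m/4$, whereas $R_\varepsilon(T)\le\sqrt{2m\log(2n)}$. □

### 6.2. Proofs of some auxiliary results

**Proof of Lemma 3.** (i) Put $m_0=1$ and $m_i=2m_{i-1}+\lceil2^{i\mu}/d\rceil$. By induction, any $m_i$ points at mutual distances at least $d$ contain a separated set of size $2^i$. Indeed, take separated sets of size $2^{i-1}$ among the first and among the last $m_{i-1}$ points. A subset meeting both has gap at least $2^{i\mu}$, so their union is separated. Finally,
$$m_i\le2^{i+1}+\frac{2^i}{d}\sum_{h=1}^i2^{h(\mu-1)}\le C\big(2^i+\ell(2^i)/d\big),$$
and subsets of separated sets are separated.

(ii) For $i\le k/2$, the set contains $i$ disjoint runs of $\lfloor k/i\rfloor\ge2$ consecutive points. Its $i$-th largest spacing is therefore at least $(k/(2i))^\mu$. Sum over $i\le k/2$.

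(iii) For integers $0\le i<\nu(\mathbb Z)/(2L)$, let $t_i$ be the least $t$ with $\nu((-\infty,t])>2Li$. These points lie in $\mathrm{supp}\,\nu$. They are distinct because atoms have mass at most $L$. For $i<j$,
$$\nu([t_i,t_j])>2L(j-i)\ge L(j-i+1).$$
Hence $\mathrm{supp}\,\nu\cap[t_i,t_j]$ has gap at least $(j-i+1)^\mu$. So does each of its subsets containing both endpoints. The points $t_i$ thus form a separated set of size at least $\nu(\mathbb Z)/(2L)$. □

**Proof of Proposition 8.** Given $X$, choose independent signs $\sigma_t$ with means $X_t$. After merging repeated indices, let $g$ be a function of $u$ distinct signs with $|g|\le1$. Then $\mathbb E(g(\sigma)\mid X)=\tilde g(X)$, where $\tilde g$ is the multilinear extension of $g$. On $[-1,1]^u$, both $\tilde g$ and its first partial derivatives are bounded by one. For functions of disjoint sets of indices, conditional independence gives
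$$\mathrm{cov}(g_1(\sigma),g_2(\sigma))=\mathrm{cov}(\tilde g_1(X),\tilde g_2(X)).$$
Condition (2) for $X$ now gives the assertion. □
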